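# The Optimal Runtime of Federated Learning with Heterogeneous Communications

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustered federated system spends time on local computation, on fast device-to-device (D2D) exchanges, and on slow device-to-server (D2S) uploads. We show that the optimal runtime for smooth nonconvex stochastic training is governed by a one-shot problem: estimating the mean of vectors held by the devices. Our lower bound covers all randomized algorithms, every topology, all prices of the three operations, and a general convex family of heterogeneity models. A single algorithm matches it, up to a logarithmic factor in the accuracy and a constant number of uploads per step.

On networks of regular growth, such as rings, grids and cliques, we remove the upload overhead. We obtain an explicit runtime under intra- and inter-cluster bounds on both gradient and Hessian dissimilarity. It is tight up to logarithms in general, and up to constants when D2D links are fast or no Hessian similarity is assumed.

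## 1 Introduction

In federated learning (FL), uploads to the server are usually the most expensive operation, while nearby devices can often exchange models cheaply. Guo et al. (2022) exploited this with hybrid local SGD (HL-SGD), which combines local updates, gossip inside clusters, and uploads from sampled devices. They judged the method by its runtime, and asked how to balance its three operations to minimize that runtime.

An upper bound for one algorithm cannot settle this question. It does not say how much upload time D2D links can save, whether every cluster must report in every round, or when gossip can be skipped. We answer these questions by studying the best runtime of any algorithm.

Let $c_{\rm cp}$, $c_{\rm d2d}$ and $c_{\rm d2s}$ be the prices of a computation round, a D2D round and one upload. Let $L$ be the smoothness constant, $\Delta$ the initial gap and $\varepsilon$ the target gradient norm. Our contributions are as follows.

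- **A reduction to mean estimation.** We bound the optimal runtime from both sides by one quantity, defined without reference to optimization (Theorems 1 and 2). For the heterogeneity model of Guo et al., this characterizes the runtime on every topology (Corollary 1).

- **An explicit three-tier law.** Theorem 3 evaluates the runtime on networks of regular growth. Suppose the $K$ clusters have diameter at most $D$, with $c_{\rm d2d}D\le c_{\rm d2s}$. For small $\varepsilon$, the optimum is, up to constants,
$$c_{\rm d2s}K+\frac{\Delta}{\varepsilon^2}\Big(LS+\delta_L\,c_{\rm d2d}D+\delta_g\,c_{\rm d2s}\sqrt K\Big).$$
Here $S$ is the time needed to average out gradient noise, and $\delta_L,\delta_g$ are the intra- and inter-cluster Hessian dissimilarities.

- **The exchange rate between D2D and D2S links.** Without Hessian similarity, heterogeneity costs $\sqrt{c_{\rm d2s}H}$ per step, where $H$ is the time of one accurate aggregation (Corollary 3). On large rings with $N$ devices in total, this is $N^{1/4}c_{\rm d2s}^{3/4}c_{\rm d2d}^{1/4}$.

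## 2 Background and Related Work

Methods that combine D2D and D2S communication include those of Lin et al. (2021), Guo et al. (2022), Wang & Chi (2023), Chen et al. (2024) and Rodio et al. (2025). These works give upper bounds for particular algorithms. Optimal rates are known for fully decentralized networks (Scaman et al., 2017; Lu & De Sa, 2021), including time complexities on general graphs (Tyurin & Richtárik, 2024; Tyurin, 2026). Those models have no shared, per-upload server bottleneck and no two-level heterogeneity.

On star networks, Hessian similarity explains the benefit of local steps (Karimireddy et al., 2020; Murata & Suzuki, 2021; Patel et al., 2022). In distributed computing, neighborhood growth governs aggregation over combined local and global links (Chang et al., 2023). Our function $M$ in (5) is in that spirit.

The closest lower bound is the *dense weak hiding* construction of Peng et al. (2026) for exact finite sums. Like them, we spread each hidden direction over many components and use a smooth gate with the radial map of Carmon et al. (2020). We replace their sign tables by Gaussian vectors with an arbitrary covariance, which can be the worst case for mean estimation on the given network. To control dissimilarity, we localize the perturbation using a variant of the smoothed indicator of Arjevani et al. (2023). Our treatment of information flow follows the graph oracle viewpoint of Woodworth et al. (2018).

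Our algorithm uses normalized recursive gradient estimates (Fang et al., 2018), nested over time scales (Zhou et al., 2018) in a binary tree (Arora et al., 2023). The new ingredient is the choice of estimator at each scale.

## 3 System Model

**Notation.** We write $\mathbf 1$ for the all-ones vector and $\mathbb S=\{\Sigma\in\mathbb R^{N\times N}:\Sigma\succeq0,\ \Sigma\mathbf 1=0\}$. For vectors $y_1,\dots,y_N$, let $\operatorname{Gram}(y)=(\langle y_i,y_j\rangle)_{ij}$. Matrix norms are operator norms. The symbols $\lesssim$ and $\asymp$ hide constant factors, and $C$ denotes a universal constant.

The set $\mathcal V$ of $N=nK$ devices is split into clusters $\mathcal V_1,\dots,\mathcal V_K$ of size $n$. Each cluster carries a connected undirected graph, and no edge joins two clusters. Let $\mathcal N(U,r)$ be the set of devices within distance $r$ of $U$. Starting from $x^0=0\in\mathbb R^d$, the system seeks a stationary point of
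$$f=\frac1N\sum_{i\in\mathcal V}f_i=\frac1K\sum_{k=1}^K\bar f_k,\qquad \bar f_k=\frac1n\sum_{i\in\mathcal V_k}f_i .$$

**Operations.** There are three operations, each with a positive price.

- In a *computation round* ($c_{\rm cp}$), every device may query one stochastic gradient of its own function.
- In a *D2D round* ($c_{\rm d2d}$), every device may send a message to its neighbors.
- In an *upload* ($c_{\rm d2s}$), one device sends a message to the server.

As in Guo et al. (2022), prices add and server broadcasts are free.

**Algorithms.** Messages may have unlimited size. Nodes know the graph, the problem parameters, a shared random seed and the operations performed so far. Each query, and the output $\hat x$, is a measurable function of the information held by the node that produces it. The sequence of operations and the output node, together called the *schedule*, may be chosen adaptively by a scheduler that sees everything. An algorithm has runtime $T$ if its schedule never costs more than $T$. Our own algorithm sends only one $d$-vector per message.

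## 4 Hybrid Nested SGD

A *plan* $\pi=(B,r,v,U,w)$ describes one aggregation. It has a batch size $B\ge1$, a radius $r\ge0$, a collector $v\in\mathcal V$, and a possibly empty set $U\subseteq\mathcal V$ of uploaders. Its weights $w\in\mathbb R^N$ sum to one and are supported on $\mathcal N(U\cup\{v\},r)$. For gradient variance $\sigma^2$, put
$$\operatorname{cost}(\pi)=Bc_{\rm cp}+rc_{\rm d2d}+|U|c_{\rm d2s},\qquad \operatorname{err}(\pi,\Sigma)=w^\top\Sigma w+\frac{\sigma^2\|w\|^2}{B}.\tag{1}$$
The second quantity bounds the mean squared error of the weighted average when the deviations from the true mean have Gram matrix $\Sigma$.

Let $Q=L\Delta/\varepsilon^2\ge1$, $R=\lceil4Q\rceil$ and $J=\lceil\log_2R\rceil$. One fixed device, the *leader*, holds the iterates.

---
**Algorithm 1** HN-SGD: Hybrid Nested SGD

**Input:** distributions $\Pi_0,\dots,\Pi_{J-1},\Pi_\infty$ over plans.

For $p=0,\dots,R-1$:

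1. If $p=0$, set $\ell=\infty$. Otherwise let $2^\ell$ be the largest power of two dividing $p$, and set $p'=p-2^\ell$.
2. Draw a fresh plan from $\Pi_\ell$. Let $\hat g_i(x)$ denote an average of $B$ fresh stochastic gradients of $f_i$ at $x$.
3. If $p=0$, set $g^0=\sum_iw_i\hat g_i(x^0)$. Otherwise set $g^p=g^{p'}+\sum_iw_i\big(\hat g_i(x^p)-\hat g_i(x^{p'})\big)$.
4. Set $x^{p+1}=x^p-(\varepsilon/L)\,g^p/\|g^p\|$, with $0/0=0$.

**Output:** $\hat x$ drawn uniformly from $x^0,\dots,x^{R-1}$.

---

**Runtime analysis of HN-SGD.** If $U=\emptyset$ and $v$ is the leader, the two query points spread through $\mathcal N(v,r)$ in $2r$ D2D rounds. Partial sums return along a shortest-path tree in $r$ rounds.

Otherwise the leader uploads the two points and the server broadcasts them. Partial sums then reach $U\cup\{v\}$ in $r$ rounds, these devices upload them, and the server broadcasts the total.

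Call a plan *anchored* if $U\ne\emptyset$ or $v$ is the leader. A step therefore takes time at most
$$4\operatorname{cost}(\pi)\ \text{ if $\pi$ is anchored},\qquad 4\operatorname{cost}(\pi)+3c_{\rm d2s}\ \text{ in general}.\tag{2}$$

**Familiar steps as special cases.** Putting all weight on the leader gives a bias-corrected local step. Uniform weights on the leader's cluster give a D2D step. A plan with uploads gives a server round with device sampling.

## 5 Convergence Analysis

Write $y_i(x)=\nabla f_i(x)-\nabla f(x)$.

**Assumption 1** (Smoothness). *Every $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.*

**Assumption 2** (Noise). *Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.*

**Assumption 3** (Heterogeneity). *For all $x,x'$,*
$$\operatorname{Gram}(y(x))\in\mathcal H_1,\qquad \operatorname{Gram}(y(x)-y(x'))\in\|x-x'\|^2\,\mathcal H_2 .$$
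*The sets $\mathcal H_1,\mathcal H_2\subset\mathbb S$ are nonempty, compact, convex and downward closed in the semidefinite order. Matrices in $\mathcal H_2$ have diagonal entries at most $16L^2$.*

The last condition loses nothing, by Assumption 1. Assumption 3 can express cluster-dependent bounds, deeper hierarchies, and similarity between neighboring devices. Our main example is the **two-level model**:
$$\begin{gathered}\frac1n\sum_{i\in\mathcal V_k}\|\nabla f_i-\nabla\bar f_k\|^2\le\zeta_L^2,\qquad \frac1K\sum_k\|\nabla\bar f_k-\nabla f\|^2\le\zeta_g^2,\\ f_i-\bar f_k\text{ is }\delta_L\text{-smooth}\ \ (i\in\mathcal V_k),\qquad \bar f_k-f\text{ is }\delta_g\text{-smooth},\end{gathered}\tag{3}$$
where $0<\delta_L,\delta_g\le2L$. The first line is Assumptions 4 and 5 of Guo et al. (2022), with their $\alpha=1$. The second line is Hessian similarity, and is vacuous when $\delta_L=\delta_g=2L$.

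Let $T^\star(\varepsilon)$ be the infimum of those $T$ for which, in every dimension, some algorithm of runtime $T$ achieves $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ on all instances satisfying Assumptions 1–3.

### 5.1 Main Results

The heterogeneity that can arise over a distance $s$ is described by $\mathcal C(s)=\mathcal H_1\cap s^2\mathcal H_2$, with $\mathcal C(\infty)=\mathcal H_1$. Define
$$\begin{aligned}\Lambda(s,\varepsilon)&=\max_{\Sigma\in\mathcal C(s)}\min\{\operatorname{cost}(\pi):\operatorname{err}(\pi,\Sigma)\le\varepsilon^2\},\\ \Phi(\varepsilon)&=\sup_{\varepsilon/L\le s\le\infty}\ \max\Big\{1,\frac{\Delta}{\varepsilon s}\Big\}\,\Lambda(s,\varepsilon).\end{aligned}\tag{4}$$
The plan with $U=\mathcal V$, $w=\mathbf 1/N$ and large $B$ is feasible for every $\Sigma$. Only finitely many costs lie below its cost, so the maximum and minimum are attained.

Informally, training may have to travel a distance $\Delta/\varepsilon$, and each segment of length $s$ may hide a new estimation problem. All proofs are in the appendices.

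**Theorem 1** (Lower bound). *There is a universal constant $C_1$ such that, for every topology, all prices and all $\mathcal H_1,\mathcal H_2$,*
$$T^\star(\varepsilon)\ge\tfrac12\Phi(C_1\varepsilon)\qquad\text{whenever }C_1\varepsilon\le\sqrt{L\Delta}.$$

**Theorem 2** (Upper bound). *Let $\varepsilon\le\sqrt{L\Delta}$ and $\tilde\varepsilon=\varepsilon/(24(J+1))$. In the same generality, Algorithm 1 with suitable plans gives*
$$T^\star(\varepsilon)\le5\Phi(\tilde\varepsilon)+15Qc_{\rm d2s}.$$

**Corollary 1** (Every topology). *Consider model (3) with $\delta_L=\delta_g=2L$, $K\ge2$ and $\varepsilon\le\min\{\zeta_g,\sqrt{L\Delta}/C_1\}$. Then*
$$\tfrac12\Phi(C_1\varepsilon)\le T^\star(\varepsilon)\le6\Phi(\tilde\varepsilon).$$

Under Hessian similarity, the best method may upload much less often than once per step. The next theorem covers that regime too.

Let $\nu(r)=\min_i|\mathcal N(i,r)|$. The network has *$\kappa$-regular growth* if $|\mathcal N(i,2r)|\le\kappa\nu(r)$ for all devices $i$ and integers $r\ge0$. Identical cliques have $\kappa=1$ and identical rings have $\kappa=2$. For identical grids and tori of fixed dimension, $\kappa$ is a constant. Define
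$$\begin{gathered}M(t)=\min\big\{N,\ (1+\lfloor t/c_{\rm d2s}\rfloor)\,\nu(\lfloor t/c_{\rm d2d}\rfloor)\big\},\\ A(q)=\min\{t\ge0:M(t)\ge q\},\qquad S=\min\{t\ge c_{\rm cp}:tM(t)\ge c_{\rm cp}\sigma^2/\varepsilon^2\}.\end{gathered}\tag{5}$$
Up to constants, $A(q)$ is the time needed to hear from $q$ devices, and $S$ is the time needed to pool $\sigma^2/\varepsilon^2$ samples.

For $\ell\in\{0,1,\dots,\infty\}$, set
$$\begin{gathered}s_\ell=2^\ell\varepsilon/L,\qquad a_\ell=\min\{\zeta_L,\delta_Ls_\ell\},\qquad b_\ell=\min\{\zeta_g,\delta_gs_\ell\},\\ m_\ell=\lceil a_\ell^2/\varepsilon^2\rceil,\qquad k_\ell=\min\{K,\lceil b_\ell^2/\varepsilon^2\rceil\},\\ h_\ell=c_{\rm d2s}(k_\ell-1)+\min\{c_{\rm d2s}(m_\ell-1),\ A(nk_\ell)\}.\end{gathered}\tag{6}$$
At scale $\ell$, an estimator must reach $k_\ell$ clusters. It can then either sample $m_\ell$ devices or cover those clusters completely.

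**Theorem 3** (Explicit runtime). *Consider model (3) on a network of $\kappa$-regular growth, with $K\ge2$ and arbitrary prices. If $8\kappa C_1\varepsilon<\min\{\zeta_L,\zeta_g,\sqrt{L\Delta}\}$, then*
$$h_\infty+Q\Big(S+\max_{0\le\ell<\infty}\frac{h_\ell}{2^\ell}\Big)\ \lesssim\ T^\star(\varepsilon)\ \lesssim\ h_\infty+Q\,(S+Z^3),\qquad Z=\sum_{\ell=0}^\infty\Big(\frac{h_\ell}{2^\ell}\Big)^{1/3}.$$
*The constants depend only on $\kappa$, and the two sides differ by a factor $O(\log^3Q)$.*

The logarithm disappears in two important cases. Both corollaries keep the hypotheses of Theorem 3.

**Corollary 2** (Fast D2D links). *Let $D$ be the largest cluster diameter. If $c_{\rm d2d}D\le c_{\rm d2s}$, then*
$$T^\star(\varepsilon)\asymp c_{\rm d2s}k_\infty+\frac{\Delta}{\varepsilon^2}\Big(LS+\delta_Lc_{\rm d2d}D+\delta_gc_{\rm d2s}\sqrt{k_\infty}\Big),\qquad k_\infty=\min\{K,\lceil\zeta_g^2/\varepsilon^2\rceil\}.$$

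**Corollary 3** (No Hessian similarity). *If $\delta_L=\delta_g=2L$, then for all prices,*
$$T^\star(\varepsilon)\asymp H+\frac{L\Delta}{\varepsilon^2}\Big(S+\sqrt{c_{\rm d2s}H}\Big),\qquad H=h_\infty .$$

**The optimal balance.** Corollary 2 has a direct reading when $\delta_g\le\delta_L$. Apart from averaging noise, one cluster aggregation is needed every $L/\delta_L$ steps. One server round is needed every $L/\delta_g$ steps, with about $\sqrt{k_\infty}$ uploads on average. Guo et al. (2022, Appendix F) ask how to choose such periods for HL-SGD. Corollary 2 gives periods that are optimal among all methods.

**Comparison to earlier guarantees.** Table 1 compares upload costs. HL-SGD and SD-GT both collect at least one upload from every cluster in each server round, and their entries omit further nonnegative terms. They need only a gossip matrix and bound the squared gradient norm. HN-SGD uses the topology and bounds the first moment. By Jensen's inequality, our lower bounds apply to both criteria.

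*Table 1: Coefficient of $c_{\rm d2s}$ in the runtime guarantee, for $L=\Delta=1$, $\sigma=0$, fast D2D links and small $\varepsilon$.*

| Method | Coefficient |
|---|---|
| HL-SGD (Guo et al., 2022) | at least $K\zeta_g\varepsilon^{-3}$ |
| SD-GT (Chen et al., 2024) | at least $K\varepsilon^{-2}$ |
| HN-SGD and lower bound, no Hessian similarity | $K+\sqrt K\varepsilon^{-2}$ |
| HN-SGD and lower bound, model (3) | $K+\delta_g\sqrt K\varepsilon^{-2}$ |

**Comparison to finite sums.** Take $n=1$, $\sigma=0$, large $\zeta_g$ and negligible computation cost. Corollary 3 then gives $N+\sqrt NQ$ uploads. This is the rate of Peng et al. (2026), now valid even when devices compute extensively between uploads.

## 6 Evaluation on Common Topologies

**Rings and grids.** For $c_{\rm d2d}\le c_{\rm d2s}$ and $k\ge2$, equation (5) gives the following orders of magnitude.

| Cluster | $A(nk)$ |
|---|---|
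| Clique | $kc_{\rm d2s}$ |
| Ring | $kc_{\rm d2s}+(nk\,c_{\rm d2s}c_{\rm d2d})^{1/2}$ |
| Square grid | $kc_{\rm d2s}+(nk\,c_{\rm d2s}c_{\rm d2d}^2)^{1/3}$ |

On rings with $\sigma=0$ and $\zeta_L,\zeta_g\ge\varepsilon\sqrt N$, Corollary 3 becomes
$$T^\star\asymp Kc_{\rm d2s}+\sqrt{Nc_{\rm d2s}c_{\rm d2d}}+Q\Big(c_{\rm cp}+\sqrt Kc_{\rm d2s}+N^{1/4}c_{\rm d2s}^{3/4}c_{\rm d2d}^{1/4}\Big).$$

**Local steps and D2D links can both be essential.** For a large integer $X$, take two cliques of size $X^2$, with $\sigma=0$, large $\zeta_L,\zeta_g$ and $Q\ge X^2$. Let
$$(c_{\rm cp},c_{\rm d2d},c_{\rm d2s})=(1,X,X^2),\qquad(\delta_L,\delta_g)=(L/X,\ L/X^2).$$
Corollary 2 gives $T^\star\asymp Q$. A method that gossips after every computation round effectively pays $c_{\rm cp}\ge X$, so it needs time $\Omega(XQ)$. A method that never uses D2D links needs time $\Omega(X^2Q)$. This follows from Theorem 3 with $c_{\rm d2d}>Nc_{\rm d2s}$ and $2^\ell\asymp X^2$.

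## 7 Conclusion

The optimal runtime of hybrid FL is controlled by the cost of mean estimation at each length scale. On regular networks this determines how often to compute locally, aggregate within a cluster, and upload.

Some questions remain open. Our lower bounds use high dimension, and the plans in Theorem 2 come from a minimax argument rather than an efficient construction. The plans in Theorem 3 are explicit. We do not know whether its logarithmic gap can always be closed. On irregular networks, our bounds need not match when the optimal cost per step is below one upload.

## A Preliminaries

The three lemmas in this appendix are proved in Appendix D.

**A gated chain.** Fix a smooth nondecreasing $\varphi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/16]$ and to $1$ on $[1/8,\infty)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Let $\psi(z)=z/\sqrt{1+\|z\|^2}$.

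For $x,\theta,y\in(\mathbb R^{d_0})^P$, put $u_j=\langle\theta_j,\psi(x_j)\rangle$, $\gamma_j=\varphi(u_j)^2$ and $\gamma_0=1$. Define
$$F(x)=\tfrac12\|x\|^2-\sum_{j=1}^P\gamma_{j-1}(2+u_j),\qquad G_y(x)=-\sum_{j=1}^P\gamma_{j-1}\,\chi\Big(\sum_{l\ge j}\gamma_l\Big)\langle y_j,\psi(x_j)\rangle .$$
Note that $G_y$ is linear in $y$. The truncation of $F+G_y$ at stage $j$ is
$$F_y^{(j)}(x)=\tfrac12\|x\|^2-\sum_{l\le j}\gamma_{l-1}\Big(2+\Big\langle\theta_l+\chi\Big(\sum_{l\le l'<j}\gamma_{l'}\Big)y_l,\ \psi(x_l)\Big\rangle\Big).$$
It depends on $(\theta,y)$ only through $(\theta_l,y_l)_{l<j}$ and the sum $\theta_j+y_j$. Both $\gamma_l$ and $\nabla\gamma_l$ vanish when $u_l\le1/16$. Hence
$$u_l(x)\le\tfrac1{16}\text{ for all }l\ge j\quad\Longrightarrow\quad\nabla(F+G_y)(x)=\nabla F_y^{(j)}(x).\tag{7}$$

**Lemma 1.** *Suppose $\|\theta_j\|^2\in[3/4,5/4]$ for all $j$. There is a universal $C_0\ge1$ such that:*

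1. *$F(0)-\inf F\le4P$ and $\|\nabla^2F\|\le C_0$;*
2. *$\|\nabla F(x)\|\ge1/16$ whenever $u_P(x)<1/8$;*
3. *$\|\nabla G_y\|$ and $\|\nabla^2G_y\|$ are at most $C_0\max_j\|y_j\|$.*

**Gaussian blocks.** A *Gaussian block* with parameters $(\tilde\Sigma,\tilde\sigma)$ consists of the following independent random elements, all made of vectors in $\mathbb R^{d_0}$:

- a signal $\theta\sim\mathsf N(0,I/d_0)$;
- deviations $(y_i)_{i\in\mathcal V}\sim\mathsf N(0,\tilde\Sigma\otimes I/d_0)$;
- noise vectors $\xi_1,\xi_2,\ldots\sim\mathsf N(0,\tilde\sigma^2I/d_0)$.

**Lemma 2.** *Consider a fixed, possibly empty list of observations $o_\alpha=\theta+y_{i(\alpha)}+\xi_\alpha$, with at most $B$ per device. Suppose*
$$w^\top\tilde\Sigma w+\tilde\sigma^2\|w\|^2/B\ge32^2$$
*for every $w$ that sums to one and is supported on the observed devices. Let $z$, with $\|z\|\le1$, be a function of these observations and of randomness independent of the block. Then $\mathbb P(\langle\theta,z\rangle>1/16)\le C/d_0$.*

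**Cells.** On regular networks we use the following partition.

**Lemma 3.** *Under $\kappa$-regular growth, for each integer $r\ge0$ the clusters can be partitioned into* cells *with three properties. Each cell lies within distance $2r$ of a center. Each has between $\nu(r)$ and $\kappa\nu(r)$ devices. Every ball of radius $r$ meets at most $\kappa^2$ cells.*

Finally, $t/c_{\rm d2s}\le1+\lfloor t/c_{\rm d2s}\rfloor\le2t/c_{\rm d2s}$ for $t\ge c_{\rm d2s}$. Therefore
$$M(t)\ge\min\Big\{N,\ \frac{t}{2t_0}M(t_0)\Big\}\qquad(t\ge t_0\ge c_{\rm d2s}).\tag{8}$$

## B Convergence Analysis

We derive the main results from four propositions, which are proved in Appendix C.

### B.1 Proof of Theorem 1

**Proposition 1.** *Let $C_1=2^{13}C_0$ and $\hat\varepsilon=C_1\varepsilon\le\sqrt{L\Delta}$. Let $s\in[\hat\varepsilon/L,\infty]$, $\Sigma\in\mathcal C(s)$ and $t>0$. If every plan of cost less than $t$ has $\operatorname{err}(\pi,\Sigma)\ge\hat\varepsilon^2$, then*
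$$T^\star(\varepsilon)\ge t\max\{1,\lfloor\Delta/(\hat\varepsilon s)\rfloor\}.$$

Take $t=\Lambda(s,\hat\varepsilon)$ and a maximizing $\Sigma$ in (4). Since $\max\{1,\lfloor z\rfloor\}\ge\frac12\max\{1,z\}$, taking the supremum over $s$ proves Theorem 1. ∎

### B.2 Proof of Theorem 2 and Corollary 1

Recall that $s_\ell=2^\ell\varepsilon/L$.

**Proposition 2.** *For each $\ell\in\{0,\dots,J-1,\infty\}$, suppose that plans drawn from $\Pi_\ell$ cost at most $t_\ell$ and satisfy $\mathbb E\operatorname{err}(\pi,\Sigma)\le e_\ell^2$ for all $\Sigma\in\mathcal C(s_\ell)$. Then Algorithm 1 satisfies*
$$\mathbb E\|\nabla f(\hat x)\|\le\tfrac34\varepsilon+4\sum_\ell e_\ell,\qquad \text{runtime}\le4t_\infty+20Q\sum_{\ell<J}2^{-\ell}t_\ell+15Qc_{\rm d2s}.$$
*The last term is absent if all plans are anchored.*

Set $t_\ell=\Lambda(s_\ell,\tilde\varepsilon)$. As $\pi$ ranges over plans of cost at most $t_\ell$, the open sets $\{\Sigma:\operatorname{err}(\pi,\Sigma)<2\tilde\varepsilon^2\}$ cover the compact set $\mathcal C(s_\ell)$. Choose a finite subcover. The error is affine in $\Sigma$ and $\mathcal C(s_\ell)$ is convex. The minimax theorem therefore gives a distribution $\Pi_\ell$ on these finitely many plans with $e_\ell=\sqrt2\,\tilde\varepsilon$.

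Then $4\sum_\ell e_\ell\le\varepsilon/4$. By (4),
$$t_\infty\le\Phi(\tilde\varepsilon),\qquad t_\ell\le\Phi(\tilde\varepsilon)\,\frac{2^\ell\tilde\varepsilon}{Q\varepsilon}.$$
The runtime is thus at most $(4+20J\tilde\varepsilon/\varepsilon)\Phi(\tilde\varepsilon)+15Qc_{\rm d2s}$, which proves Theorem 2.

For Corollary 1, let $X_1,\dots,X_K$ be independent standard Gaussians with average $\bar X$. Let $\Sigma$ be the covariance of the vector that equals $2\tilde\varepsilon(X_k-\bar X)$ on $\mathcal V_k$. Then $\Sigma\in\mathcal C(\tilde\varepsilon/L)$. A plan without uploads sees one cluster, so its error is at least $4\tilde\varepsilon^2(1-1/K)>\tilde\varepsilon^2$. Hence $\Phi(\tilde\varepsilon)\ge c_{\rm d2s}L\Delta/\tilde\varepsilon^2\ge15Qc_{\rm d2s}$. ∎

### B.3 Proof of Theorem 3

The next two propositions assume model (3), $\kappa$-regular growth and $K\ge2$. They hold for every $\ell\le\infty$. Put
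$$\lambda_\ell=a_\ell\mathbb I\{m_\ell=1\}+b_\ell\mathbb I\{k_\ell=1\}.$$

**Proposition 3.** *For every $t\ge S+h_\ell$ there is a random anchored plan of cost at most $8t$ such that*
$$\mathbb E\operatorname{err}(\pi,\Sigma)\le\lambda_\ell^2+2\varepsilon^2(S+h_\ell)/t\qquad\text{for all }\Sigma\in\mathcal C(s_\ell).$$

**Proposition 4.** *$S+h_\ell\le51\kappa^3\,\Lambda\big(s_\ell,\varepsilon/(8\kappa)\big)$.*

**Changing the accuracy.** As long as $\varepsilon<\min\{\zeta_L,\zeta_g\}$, we have $m_\ell=1$ exactly when $2^\ell\delta_L\le L$, and $k_\ell=1$ exactly when $2^\ell\delta_g\le L$. Neither condition involves $\varepsilon$. Changing $\varepsilon$ by a constant factor within this range therefore changes $m_\ell-1$ and $k_\ell-1$ by at most constant factors.

The same holds for $A(nk_\ell)$ by (8), because $A(nk)\ge c_{\rm d2s}$ for $k\ge2$. It holds for $S$ because $M$ is nondecreasing. Thus it suffices to prove each bound at a constant multiple of the target accuracy.

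**Lower bound.** Apply Proposition 4 with $8\kappa C_1\varepsilon$ in place of $\varepsilon$, and then Theorem 1. The scale $s_\ell$ contributes a term of order $Q2^{-\ell}(S+h_\ell)$, and $s_\infty$ contributes one of order $h_\infty$.

**Upper bound.** Apply Proposition 3 with the budgets
$$t_\infty=S+h_\infty,\qquad t_\ell=2^{\ell/2}S+2^\ell Z^2(h_\ell/2^\ell)^{1/3}\ \ge\ S+h_\ell .$$
This gives $e_\infty\le\sqrt2\,\varepsilon$ and
$$e_\ell\le\lambda_\ell+\sqrt2\,\varepsilon\Big(2^{-\ell/4}+\frac{(h_\ell/2^\ell)^{1/3}}{Z}\Big).$$
Each of the two parts of $\lambda_\ell$ doubles with $\ell$ and vanishes once it would exceed $\varepsilon$. Hence $\sum_\ell\lambda_\ell\le4\varepsilon$ and $\sum_\ell e_\ell\lesssim\varepsilon$. Also $\sum_{\ell<J}2^{-\ell}t_\ell\lesssim S+Z^3$. Proposition 2 for anchored plans gives the upper bound.

Finally, $h_\ell\le h_\infty$. Splitting the sum $Z$ at $\ell=J$ gives $QZ^3\lesssim J^3Q\max_\ell2^{-\ell}h_\ell+h_\infty$. ∎

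### B.4 Proof of Corollaries 2 and 3

If $c_{\rm d2d}D\le c_{\rm d2s}$, then $A(n)=c_{\rm d2d}D$, and $A(nk)\le c_{\rm d2s}(k-1)$ for $k\ge2$. Hence
$$h_\ell\asymp c_{\rm d2d}D\,\mathbb I\{2^\ell\delta_L>L\}+c_{\rm d2s}(k_\ell-1),\qquad k_\ell-1\le\min\{k_\infty,\ 4^\ell\delta_g^2/L^2\}.$$
Summing geometric series gives $LZ^3\lesssim\delta_Lc_{\rm d2d}D+\delta_gc_{\rm d2s}\sqrt{k_\infty}$. The quantity $L2^{-\ell}h_\ell$ reaches the order of the first term at the first $\ell$ with $2^\ell\delta_L>L$. It reaches the order of the second at the first $\ell$ with $2^\ell\delta_g\ge L\sqrt{k_\infty}$. This proves Corollary 2.

If $\delta_L=\delta_g=2L$, then $h_\ell\le\min\{H,8\cdot4^\ell c_{\rm d2s}\}$, so $Z^3\lesssim\sqrt{c_{\rm d2s}H}$. Take the first $\ell\ge0$ with $4^{\ell+1}\ge1+H/c_{\rm d2s}$. Then $k_\ell=k_\infty$ and $m_\ell=\min\{m_\infty,4^{\ell+1}\}$, so $h_\ell=H$. Since $H\ge c_{\rm d2s}$, we also have $2^\ell\le\sqrt{2H/c_{\rm d2s}}$. This proves Corollary 3. ∎

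## C Proof of Main Propositions

### C.1 Proof of Proposition 1

Put $\beta=32\varepsilon$, $\tilde\Sigma=(32/\hat\varepsilon)^2\Sigma$ and $\tilde\sigma=32\sigma/\hat\varepsilon$. The choice of $C_1$ gives
$$2\beta^2C_0^2(32/\hat\varepsilon)^2=1/32.\tag{9}$$
First suppose that $P=\lfloor\Delta/(\hat\varepsilon s)\rfloor\ge1$.

**The instance.** Draw $P$ independent Gaussian blocks. Let $y_i=(y_{i1},\dots,y_{iP})$ collect the deviations of device $i$, and set
$$f_i(x)=\beta s\,(F+G_{y_i})(x/s).$$
The oracle returns $\beta\nabla(F+G_{y_i+\xi})(x/s)$, where $\xi$ contains one fresh noise vector from each block. It is unbiased by linearity.

Call the instance *good* if, for every $j$, we have $\|\theta_j\|^2\in[3/4,5/4]$ and $\operatorname{Gram}((y_{ij})_i)\preceq2\tilde\Sigma$. This Gram matrix has the form $\tilde\Sigma^{1/2}W\tilde\Sigma^{1/2}$, where $W\to I$ in probability as $d_0\to\infty$. So the instance is good with probability tending to one.

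On a good instance $\sum_iy_i=0$, and therefore $f(x)=\beta sF(x/s)$. Its gap is at most $4P\beta s\le\Delta$. Lemma 1(3), linearity and (9) give, for every $c\in\mathbb R^N$,
$$\Big\|\sum_ic_i\nabla(f_i-f)\Big\|^2\le\frac{c^\top\Sigma c}{32},\qquad \Big\|\sum_ic_i\nabla^2(f_i-f)\Big\|^2\le\frac{c^\top\Sigma c}{32s^2}.$$
Downward closure now gives Assumption 3. Since $\Sigma_{ii}\le16L^2s^2$, each $f_i$ has smoothness constant at most $\beta C_0/s+4L/\sqrt{32}\le L$. For large $d_0$, the largest block of $\xi$ has expected squared norm at most $2\tilde\sigma^2$. Lemma 1(3) and (9) then bound the oracle variance by $\sigma^2$.

**A fixed schedule.** Consider an algorithm of runtime less than $Pt$. We may assume that every message contains everything its sender knows, and that every upload is broadcast at once.

Fix a schedule of cost less than $Pt$ and force the algorithm to follow it. Treat the output as a final query. A query belongs to *window $j$* if it starts at a time in $[(j-1)t,jt)$. In the *truncated run*, queries in window $j$ are answered using $F^{(j)}_{y_i+\xi}$ in place of $F+G_{y_i+\xi}$.

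Consider a query $x$ made by node $v$ in window $j$ of the truncated run. If $v$ is the server, replace it by any device, since every device knows what the server knows. Let $B$, $r$ and $U$ record the computation rounds, D2D rounds and uploaders from the first computation round of the window until this query starts. Their total cost is less than $t$.

An answer obtained in this window can reach $v$ in only two ways. It either travels to $v$ over D2D links, or travels over D2D links to an uploader. So all such answers known to $v$ come from $\mathcal N(U\cup\{v\},r)$, with at most $B$ per device.

By induction over the operations, $x$ is a function of the seed, the blocks before $j$, and the observations $\theta_j+y_{ij}+\xi_j$ attached to those answers. This list of observations is determined by the schedule. It is either empty or satisfies the hypothesis of Lemma 2, by our assumption on plans of cost less than $t$.

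Lemma 2 gives $\mathbb P(u_j(x/s)>1/16)\le C/d_0$. The same bound holds for every $u_l$ with $l>j$, because $x$ is independent of block $l$. If none of these events occurs for any query, then (7) and induction show that the forced and truncated runs coincide. In that case $u_P(\hat x/s)\le1/16$.

**Adaptive schedules.** The number of schedules of cost less than $Pt$ is finite and independent of $d_0$, as is the number of queries in each. The actual run equals the forced run for whichever schedule it selects. A union bound gives $u_P(\hat x/s)\le1/16$ with probability tending to one, uniformly over algorithms.

For large $d_0$, some good instance therefore has this property with probability at least $3/4$ over the seed and the noise. By Lemma 1(2), $\mathbb E\|\nabla f(\hat x)\|\ge\frac34\cdot\frac{\beta}{16}>\varepsilon$ on that instance. Thus $T^\star(\varepsilon)\ge Pt$.

**The case $P=0$.** Use one Gaussian block and
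$$f_i(x)=\tfrac L2\|x\|^2-\beta\langle\theta+y_i,x\rangle,$$
with oracle noise $-\beta\xi$. On a good instance the gap is at most $\beta^2/L\le\Delta$. The deviations are constant in $x$, so Assumptions 1–3 hold by (9).

Each answer reveals only $\theta+y_i+\xi$. For an algorithm of runtime less than $t$, the preceding argument with one window gives $\langle\theta,\hat x/\|\hat x\|\rangle\le1/16$ with probability tending to one. On a good instance this implies
$$\|\nabla f(\hat x)\|^2=\|L\hat x-\beta\theta\|^2\ge\beta^2\big(\tfrac34-\tfrac1{256}\big)>4\varepsilon^2.$$
Hence $T^\star(\varepsilon)\ge t$. ∎

### C.2 Proof of Proposition 2

Condition on the past before a step $p$ of finite level $\ell$. Let $\Sigma$ be the Gram matrix of $(y(x^p)-y(x^{p'}))/2$. Then
$$\Sigma\preceq\tfrac12\operatorname{Gram}(y(x^p))+\tfrac12\operatorname{Gram}(y(x^{p'}))\in\mathcal H_1.$$
Since $\|x^p-x^{p'}\|\le s_\ell$, we also have $\Sigma\in s_\ell^2\mathcal H_2$. Thus $\Sigma\in\mathcal C(s_\ell)$.

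The weights sum to one and the plan is fresh. So $g^p-g^{p'}$ estimates $\nabla f(x^p)-\nabla f(x^{p'})$ with mean squared error at most
$$\mathbb E\big[4w^\top\Sigma w+2\sigma^2\|w\|^2/B\big]\le4e_\ell^2.$$
Similarly, $g^0$ has mean squared error at most $e_\infty^2$. The level strictly increases along the chain $p\to p'\to\dots\to0$. Therefore $\mathbb E\|g^p-\nabla f(x^p)\|\le2\sum_\ell e_\ell$.

We now use the standard argument for normalized steps (Cutkosky & Mehta, 2020). For any vectors $z$ and $g$, we have $\langle z,g/\|g\|\rangle\ge\|z\|-2\|g-z\|$. Smoothness gives
$$f(x^{p+1})\le f(x^p)-\frac\varepsilon L\Big(\|\nabla f(x^p)\|-2\|g^p-\nabla f(x^p)\|-\frac\varepsilon2\Big).$$
Summing over $p$ and using $L\Delta/(\varepsilon R)\le\varepsilon/4$ proves the accuracy bound. Level $\ell$ occurs at most $R/2^\ell$ times, and $R\le5Q$. The runtime bound follows from (2). ∎

### C.3 Proof of Proposition 3

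Put $B=\lceil t/c_{\rm cp}\rceil$, $r=\lfloor t/c_{\rm d2d}\rfloor$ and $\mu=1+\lfloor t/c_{\rm d2s}\rfloor$. Note that $\mu\ge k_\ell$. Each plan below satisfies $\mathbb E\|w\|^2\le2/M(t)$. By (5), its noise term is then at most $2\varepsilon^2S/t$. It remains to show that
$$\mathbb E\,w^\top\Sigma w\le\lambda_\ell^2+2\varepsilon^2h_\ell/t.\tag{10}$$

**Case 1: $t<c_{\rm d2s}$.** Then $k_\ell=1$, and either $m_\ell=1$ or $\nu(r)=n$. Take $U=\emptyset$, with uniform weights on the ball of radius $r$ around the leader. The second line of (3) gives $(w^\top\Sigma w)^{1/2}\le\delta_gs_\ell+\delta_Ls_\ell$. The last term is absent if the ball is the whole cluster.

We use Proposition 3 only for $\varepsilon<\min\{\zeta_L,\zeta_g\}$, and assume this range here. Then $k_\ell=1$ gives $b_\ell=\delta_gs_\ell$, and $m_\ell=1$ gives $a_\ell=\delta_Ls_\ell$. This proves (10).

In the other two cases $t\ge c_{\rm d2s}$. We select at most $2\mu$ cells from Lemma 3, let their centers upload, and use radius $2r$. Such a plan is anchored and costs at most $2t+2t+4t$.

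**Case 2: the minimum in $h_\ell$ equals $c_{\rm d2s}(m_\ell-1)$.** If $\mu<K$, draw $\mu$ independent uniform devices. Otherwise draw $\lceil\mu/K\rceil$ independent uniform devices from each cluster. Replace each drawn device by the uniform distribution on its cell, and let $w$ be the average of these distributions.

Then $\mathbb Ew=\mathbf 1/N$, and $\mathbb E\|w\|^2\le1/N+1/(\mu\nu(r))$. Independence and Jensen's inequality give
$$\mathbb E\,w^\top\Sigma w\le\frac{a_\ell^2+b_\ell^2\,\mathbb I\{\mu<K\}}{\mu}.$$
If $m_\ell\ge2$, then $a_\ell^2\le2(m_\ell-1)\varepsilon^2$. If $2\le k_\ell\le\mu<K$, then $b_\ell^2\le2(k_\ell-1)\varepsilon^2$. The cases $m_\ell=1$ and $k_\ell=1$ are covered by $\lambda_\ell^2$. Since $\mu\ge t/c_{\rm d2s}$, inequality (10) follows.

**Case 3: the minimum equals $A(nk_\ell)$.** Then $M(t)\ge nk_\ell$. Choose $k'=\lceil M(t)/n\rceil$ clusters uniformly without replacement, and let $w$ be uniform on their union. This uses at most $k'n/\nu(r)\le2\mu$ cells, and $\|w\|^2\le1/M(t)$.

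If $k'=K$, then $w^\top\Sigma w=0$. Otherwise $\mathbb E\,w^\top\Sigma w\le b_\ell^2/k'$, which is at most $\lambda_\ell^2$ when $k_\ell=1$. When $2\le k_\ell\le k'<K$, we have $b_\ell^2\le k_\ell\varepsilon^2$. Applying (8) with $t_0=A(nk_\ell)$ gives $k'\ge k_\ell t/(2h_\ell)$, and (10) follows. ∎

### C.4 Proof of Proposition 4

Let $t=\Lambda(s_\ell,\varepsilon/(8\kappa))$, $r=\lfloor t/c_{\rm d2d}\rfloor$ and $\mu=1+\lfloor t/c_{\rm d2s}\rfloor$. Take the cells of Lemma 3, and write $q_c=|c|/n$ for a cell $c$.

Attach independent standard Gaussians $X_k$ to the clusters and $X'_c$ to the cells. For $i\in c\subseteq\mathcal V_k$, let
$$Y_i=b_\ell(X_k-\bar X)+\frac{a_\ell}{\sqrt2}\Big(X'_c-\sum_{c'\subseteq\mathcal V_k}q_{c'}X'_{c'}\Big).$$
The first term is the cluster mean and has variance at most $b_\ell^2$. The second is the deviation from that mean and has variance at most $a_\ell^2$. Hence $\Sigma=\operatorname{Cov}(Y)\in\mathcal C(s_\ell)$.

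By the definition of $t$, some plan of cost at most $t$ has error at most $\varepsilon^2/(64\kappa^2)$ on $\Sigma$. Let $W_k$ and $w_c$ be its total weights on cluster $k$ and cell $c$. Then
$$b_\ell^2\Big(\sum_kW_k^2-\frac1K\Big)+\frac{a_\ell^2}{2}\sum_k\sum_{c\subseteq\mathcal V_k}(w_c-W_kq_c)^2+\frac{\sigma^2\|w\|^2}{B}\le\frac{\varepsilon^2}{64\kappa^2}.\tag{11}$$
All three terms are nonnegative. The support of $w$ lies in at most $\mu$ balls of radius $r$. It therefore contains at most $\kappa M(t)$ devices, and touches at most $\mu$ clusters and $\kappa^2\mu$ cells.

**Noise.** We have $\|w\|^2\ge1/(\kappa M(t))$ and $1\le B\le t/c_{\rm cp}$. So (11) gives $S\le\kappa t$.

**Inter-cluster term.** If $k_\ell\ge2$, then $b_\ell^2\ge k_\ell\varepsilon^2/2$, and (11) gives
$$\sum_kW_k^2<2/k_\ell.\tag{12}$$
Since $\sum_kW_k^2\ge1/\mu$, we get $\mu>k_\ell/2$. Thus $c_{\rm d2s}(k_\ell-1)\le2t$, which is also trivially true when $k_\ell=1$.

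**Intra-cluster term.** We claim that
$$\min\{c_{\rm d2s}(m_\ell-1),\,A(nk_\ell)\}\le48\kappa^3t.$$
We may assume $m_\ell\ge2$, so that $a_\ell^2\ge m_\ell\varepsilon^2/2$. Call a cluster *heavy* if its touched cells contain more than $n/2$ devices, and *light* otherwise.

In a light cluster with $\mu_k\ge1$ touched cells, the sum of $w_c-W_kq_c$ over these cells has absolute value at least $|W_k|/2$. By Cauchy–Schwarz, the inner sum in (11) is at least $W_k^2/(4\mu_k)$.

Suppose the light clusters have total weight at least $1/2$. A second use of Cauchy–Schwarz bounds the middle term of (11) below by $a_\ell^2/(32\kappa^2\mu)$. This forces $\mu\ge m_\ell$, so $c_{\rm d2s}(m_\ell-1)\le t$.

Otherwise the heavy clusters have total weight above $1/2$. There are then at least $k_\ell/8$ of them, by (12) if $k_\ell\ge2$ and trivially if $k_\ell=1$. Counting the devices in touched cells gives
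$$\kappa^3\mu\nu(r)\ge nk_\ell/16.$$
If $t\ge c_{\rm d2s}$, then (8) yields $A(nk_\ell)\le32\kappa^3t$. If $t<c_{\rm d2s}$, then $\mu=1$ and hence $k_\ell=1$. Two cases remain.

- If $r=0$, only one singleton cell is touched. Heaviness forces $n=1$, so $A(n)=0$.
- If $r\ge1$, place balls of radius $r$ at spacing $2r+1$ along a shortest path of length $D$. They are disjoint, so $D\le(2r+1)n/\nu(r)\le48\kappa^3r$. Thus $A(n)\le c_{\rm d2d}D\le48\kappa^3t$.

This proves the claim. Adding the three bounds gives $S+h_\ell\le51\kappa^3t$. ∎

## D Supporting Lemmas

### D.1 Proof of Lemma 1

The first two derivatives of $\psi$ are bounded independently of the dimension. Hence $\|\nabla\gamma_j\|\le C\sqrt{\gamma_j}$ and $\|\nabla^2\gamma_j\|\le C$.

**Part 1.** Since $|u_j|\le2$, we have $F(0)=-2$ and $F\ge-4P$. Each summand has a bounded Hessian and involves at most two adjacent blocks. So $\|\nabla^2F\|\le C$.

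**Part 2.** Let $j$ be the first index with $u_j<1/8$, so that $\gamma_{j-1}=1$. Put $z=x_j$ and $q=\sqrt{1+\|z\|^2}$. Then
$$\nabla_{x_j}F=z-c\,\psi'(z)\theta_j,\qquad c=1+(\varphi^2)'(u_j)(2+u_{j+1})\ge1,$$
with $c=1$ if $j=P$. The Jacobian $\psi'(z)$ has eigenvalue $q^{-3}$ along $z$ and $q^{-1}$ on $z^\perp$.

If $\|z\|\le1$, then
$$-\langle\theta_j,\nabla_{x_j}F\rangle\ge\frac{\|\theta_j\|^2}{q^3}-qu_j\ge\frac3{8\sqrt2}-\frac{\sqrt2}8=\frac1{8\sqrt2}.$$
Dividing by $\|\theta_j\|\le\sqrt2$ proves the claim.

If $\|z\|>1$, the cosine of the angle between $\theta_j$ and $z$ is $qu_j/(\|\theta_j\|\|z\|)<1/2$. Applying $\psi'(z)$ shrinks the component along $z$ more than the others, so the cosine stays below $1/2$. The distance from $z$ to the ray through $\psi'(z)\theta_j$ is therefore at least $\sqrt3/2$.

**Part 3.** By linearity, assume $\max_j\|y_j\|\le1$. Write
$$\Gamma_j=\sum_{l\ge j}\gamma_l,\qquad \chi_j=\chi(\Gamma_j),\qquad \omega_j=\gamma_{j-1}\langle y_j,\psi(x_j)\rangle,$$
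so that $G_y=-\sum_j\chi_j\omega_j$.

Fix $x$. Only indices in $I=\{j:\Gamma_j<1\}$ contribute to the derivatives of $G_y$ at $x$. The set $I$ is a final segment of $\{1,\dots,P\}$, so $\sum_{j\in I}\gamma_{j-1}\le2$.

The functions $\gamma_l$ depend on distinct blocks. For $j\in I$ this gives $\|\nabla\Gamma_j\|^2\le C\Gamma_j\le C$ and $\|\nabla^2\Gamma_j\|\le C$. Thus $\chi_j$ has bounded gradient and Hessian. Moreover,
$$|\omega_j|\le\gamma_{j-1},\qquad\|\nabla\omega_j\|\le C\sqrt{\gamma_{j-1}},\qquad\|\nabla^2\omega_j\|\le C,$$
and $\omega_j$ involves only blocks $j-1$ and $j$. Consequently
$$\|\nabla G_y\|\le C\sum_{j\in I}\gamma_{j-1}+\Big(2\sum_{j\in I}\|\nabla\omega_j\|^2\Big)^{1/2}\le C.$$
For a unit vector $z=(z_1,\dots,z_P)$, with $z_0=0$, the product rule gives
$$|z^\top\nabla^2G_y\,z|\le C\sum_{j\in I}\Big(\gamma_{j-1}+\sqrt{\gamma_{j-1}}\,(\|z_{j-1}\|+\|z_j\|)+\|z_{j-1}\|^2+\|z_j\|^2\Big).$$
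This is bounded by a universal constant, by Cauchy–Schwarz. ∎

### D.2 Proof of Lemma 2

The coordinates of the block are independent and identically distributed Gaussian vectors. Hence $\hat\theta=\mathbb E[\theta\mid(o_\alpha)]=\sum_\alpha c_\alpha o_\alpha$ for some scalars $c_\alpha$. Put $c=\sum_\alpha c_\alpha$. Orthogonality gives $\mathbb E\|\hat\theta\|^2=\mathbb E\langle\theta,\hat\theta\rangle=c$.

If $c>0$, define $w_i=c^{-1}\sum_{\alpha:i(\alpha)=i}c_\alpha$. These weights sum to one, and $\sum_\alpha c_\alpha^2\ge c^2\|w\|^2/B$. Therefore
$$c=\mathbb E\|\hat\theta\|^2\ge c^2\big(w^\top\tilde\Sigma w+\tilde\sigma^2\|w\|^2/B\big)\ge32^2c^2.$$
In all cases $c\le32^{-2}$. The variable $\|\hat\theta\|^2$ is $c/d_0$ times a chi-squared variable with $d_0$ degrees of freedom. Chebyshev's inequality gives $\mathbb P(\|\hat\theta\|>3/64)\le2/d_0$.

The residual $\theta-\hat\theta$ is centered, independent of $z$, and has covariance at most $I/d_0$. Hence $\mathbb P(\langle\theta-\hat\theta,z\rangle>1/64)\le64^2/d_0$. Adding the two probabilities proves the lemma. ∎

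### D.3 Proof of Lemma 3

Choose a maximal set of centers at pairwise distances greater than $2r$, and assign every device to a nearest center. The cell of a center $v$ contains $\mathcal N(v,r)$ and lies in $\mathcal N(v,2r)$. This gives the first two properties.

If this cell meets $\mathcal N(i,r)$, then $\mathcal N(v,r)\subseteq\mathcal N(i,4r)$. The balls $\mathcal N(v,r)$ are disjoint, so the number of such cells is at most
$$\frac{|\mathcal N(i,4r)|}{\nu(r)}\le\frac{\kappa\,\nu(2r)}{\nu(r)}\le\kappa^2 .\qquad∎$$
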